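\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\begin{document}

\title{On consensus with individual processing delays when the dual Markov process is irreversible}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Connected symmetric networks of maximum degree $\Delta$ reach consensus under any processing delay below $\pi/(4\Delta)$. We determine how far symmetry can be relaxed, for fixed finite networks in which every agent has its own bounded delay distribution. We give the optimal bound on the mean delays in terms of $\Delta$ and the lengths and biases allowed for the cycles of the dual Markov process. In particular, the constant $\pi/4$ remains valid if the product of the weights around each cycle is at most $R_*\approx56.8$ times the product in the opposite direction, and no larger factor has this property.
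\end{abstract}

\section{Consensus with individual processing delays}
\label{sec:intro}

Agents that need time to react to what they observe can be modeled by the system
\begin{equation}
\dot x_i(t)=\sum_{j\in V}a_{ij}\int_{-\tau}^{0}\bigl(x_j(t+\theta)-x_i(t+\theta)\bigr)\,d\eta_i(\theta),\quad i\in V=\{1,\dots,n\}.
\label{model}
\end{equation}
Here $n\ge2$, the weights $a_{ij}\ge0$ are constant, and $a_{ii}=0$. The probability distribution $\eta_i$ describes the \emph{processing delay} of agent $i$, with mean $\bar\tau_i=-\int\theta\,d\eta_i(\theta)$. A point mass at $-\tau_i$ is called a \emph{discrete delay}. We write $d_i=\sum_ja_{ij}$ for the degrees, $\Delta=\max_id_i$, and $L=\diag(d_i)-[a_{ij}]$ for the Laplacian. The system \emph{reaches consensus} if every solution converges to a multiple of $\mathbf 1=(1,\dots,1)^\top$. Already without delays this requires the following connectivity condition.
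\begin{quote}
\textbf{(H)} The eigenvalue $0$ of $L$ is simple.
\end{quote}

Atay \cite{Atay} studies consensus through its duality with the Markov process generated by $-L$. For symmetric weights and a common discrete delay $\tau$, Theorem~2 of \cite{Atay} gives consensus under (H) when
\begin{equation}
\Delta\tau<\pi/4;
\label{classical}
\end{equation}
see also \cite{OSM}. In applications such as car following \cite{SAN}, however, the weights are not symmetric and reaction times differ from one agent to the next. For individual discrete delays, the frequency-domain arguments of Vinnicombe \cite{Vinnicombe} and of Tian and Liu \cite{TianLiu} yield the sufficient conditions $d_i\tau_i<\pi/4$ for symmetric weights and $d_i\tau_i<1/2$ for arbitrary weights. Our aim is to find the exact constants between these two extremes, for conditions on $\Delta\max_i\bar\tau_i$.

The duality suggests how asymmetry should be measured. The proof of \eqref{classical} needs only a real spectrum, so it applies whenever the dual process is reversible. By Kolmogorov's criterion \cite{Kelly}, an irreducible process is reversible exactly when the product of the weights around every cycle is the same in both directions. We therefore replace each cycle by a uniform ring of degree $\Delta$ having the same length and the same ratio of these two products. Our main result says that, under (H), \emph{if the mean delays are below the critical common delay of each of these rings, and below $\pi/(4\Delta)$, then \eqref{model} reaches consensus}. The rings themselves show that this bound is optimal. One consequence is that Kolmogorov's criterion can be violated by a factor of about $56.8$, and no more, before the constant in \eqref{classical} has to be lowered.

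The closest earlier work concerns the spectra of Markov generators. Uhl and Seifert \cite{US} conjectured that the eigenvalues lie in an ellipse determined by the cycles. After the partial results \cite{OIK,XKDI}, Kolchinsky, Ohga, and Ito \cite{KOI} obtained this from a localization of the eigenvalues in convex hulls formed from the spectra of uniform rings. When all agents have the same delay, \eqref{model} splits into eigenmodes, and a localization of that kind is all one needs to know about the network. With individual delays there is no such splitting. One must instead show that $\diag(z_1,\dots,z_n)-P$ is invertible, where $P$ is stochastic and the $z_i$ vary independently over a nonconvex set whose convex hull can contain eigenvalues of $P$. A criterion for this is our main tool.

Section~\ref{sec:rings} introduces the rings and their critical delays. In Section~\ref{sec:cycle} we prove an inequality along cycles, which leads to the invertibility criterion in Section~\ref{sec:diag}. Section~\ref{sec:dist} locates the numbers $z_i$ that delay distributions of bounded mean can produce. These ingredients are combined in Section~\ref{sec:margin}, where we also compute the constants and show that $\Delta\bar\tau_i$ cannot in general be replaced by $d_i\bar\tau_i$.

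\section{Cycles and uniform rings}
\label{sec:rings}

By a \emph{cycle} we mean a sequence $C=(i_1,\dots,i_k)$ of $k\ge3$ distinct agents such that $\Pi_C^+:=a_{i_1i_2}a_{i_2i_3}\cdots a_{i_ki_1}>0$. The reverse product $\Pi_C^-:=a_{i_2i_1}a_{i_3i_2}\cdots a_{i_1i_k}$ may vanish. The \emph{length} of $C$ is $k_C=k$, and its \emph{bias} is
\[
b_C=\frac{\bigl|(\Pi_C^+)^{1/k}-(\Pi_C^-)^{1/k}\bigr|}{(\Pi_C^+)^{1/k}+(\Pi_C^-)^{1/k}}=\tanh\frac{|\log(\Pi_C^+/\Pi_C^-)|}{2k}\in[0,1].
\]
In the physics literature $\log(\Pi_C^+/\Pi_C^-)$ is called the affinity of $C$.

The \emph{uniform ring} of length $k$, bias $b$, and degree $\Delta$ has the weights $a_{i,i\pm1}=\Delta(1\pm b)/2$, with indices modulo $k$. It satisfies (H), and its Laplacian eigenvalues are $\Delta(1-\zeta)$ with $\zeta=\cos(2\pi j/k)+\ii b\sin(2\pi j/k)$, $j\in\mathbb Z$. For the \emph{symmetric pair}, given by $n=2$ and $a_{12}=a_{21}=\Delta$, the corresponding values are $\zeta=\pm1$. To an arbitrary network we thus associate the finite set
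\begin{equation}
\Sigma=\{1,-1\}\cup\Bigl\{\cos\frac{2\pi j}{k_C}+\ii b_C\sin\frac{2\pi j}{k_C}:\ C\text{ a cycle},\ j\in\mathbb Z\Bigr\},
\label{Sigma}
\end{equation}
which is closed under conjugation, and the number
\begin{equation}
M=\min_{\zeta\in\Sigma\setminus\{1\}}m(\zeta),\qquad\text{where}\quad m(\zeta)=\frac{\pi/2-|\arg(1-\zeta)|}{|1-\zeta|}.
\label{M}
\end{equation}
Note that $0<M\le m(-1)=\pi/4$. The meaning of $m$ is classical; we include the part that we need.

\begin{lem}
\label{lem:ring}
Let $|\zeta|\le1$, $\zeta\ne1$, and $\lambda=\Delta(1-\zeta)$. The equation $s+\lambda e^{-s\tau}=0$ has a nonzero imaginary root if $\Delta\tau=m(\zeta)$, and a root with positive real part if $\Delta\tau>m(\zeta)$.
\end{lem}

\begin{proof}
After conjugation we may assume $\arg\lambda=\xi-\pi/2$ with $0<\xi\le\pi/2$. For $0<\vartheta\le\pi/2$ let $s\tau=re^{\ii\vartheta}$, where $r=(\xi+\pi/2-\vartheta)/\sin\vartheta$. Then $s\tau e^{s\tau}$ has the same argument as $-\lambda\tau$. Its modulus $re^{r\cos\vartheta}$ equals $\xi$ at $\vartheta=\pi/2$ and tends to infinity as $\vartheta\to0$. Since $|\lambda|\tau=\xi\Delta\tau/m(\zeta)$, both claims follow from the intermediate value theorem.
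\end{proof}

\section{An inequality along cycles}
\label{sec:cycle}

Throughout this section we fix $\psi_0\in(0,\pi)$ and $\kappa$ with $|\cos\psi_0|<\kappa<1$, and put
\begin{equation}
\sigma=\frac{\sqrt{1-\kappa^2}}{\kappa},\qquad\Gamma=\max\{\psi_0-\pi/2,\,0\}.
\label{sigma}
\end{equation}
For $\gamma\in[0,\Gamma]$ we abbreviate $\psi=\psi_0-\gamma$ and $K=\kappa e^{\sigma\gamma}$, so that $|\cos\psi|<K$. For $u,\delta\in\mathbb R$ let $b=\tanh u$ and
\begin{equation}
\alpha=\frac{1+b}2\cos(\delta-\psi),\quad\alpha'=\frac{1-b}2\cos(\delta+\psi),\quad Q=\frac{K+\sqrt{K^2-4\alpha\alpha'}}2.
\label{alpha}
\end{equation}
Later $b$ will be the bias of a single link and $\delta$ a phase difference across it. We have
\begin{equation}
4\alpha\alpha'=(1-b^2)(\cos^2\psi-\sin^2\delta)<(1-b^2)K^2.
\label{product}
\end{equation}
Hence $Q$ is real, $Q>K/2$, $\alpha\alpha'<Q^2$, and $Q^2+\alpha\alpha'=KQ$. The last relation gives
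\begin{equation}
(Q-\alpha y)(Q-\alpha'/y)=Q\,(K-\alpha y-\alpha'/y),\quad y>0.
\label{factor}
\end{equation}
On the strip $|\delta-\psi|<\pi/2$, where $\alpha>0$, we define the smooth function
\[
\Psi_\gamma(u,\delta)=\log(Q/\alpha).
\]

It is convenient to describe $\beta:=u+\Psi_\gamma$ implicitly. Let
\[
h=e^{-\ii\psi}\,\frac{\cosh(\beta+\ii\delta)}{\cosh u},\qquad g=e^{-\ii\psi}\,\frac{\sinh(\beta+\ii\delta)}{\cosh u}.
\]
The real parts of $h$ and $g$ are $Q\pm\alpha\alpha'/Q$. Together with \eqref{product}, this yields
\begin{equation}
\Re h=K,\qquad\Re g=\sqrt{K^2-4\alpha\alpha'}>K|b|,\qquad h^2=g^2+(1-b^2)e^{-2\ii\psi}.
\label{hg}
\end{equation}
Differentiating the identity
\begin{equation}
\Re\bigl(e^{-\ii\psi}\cosh(\beta+\ii\delta)\bigr)=K\cosh u
\label{implicit}
\end{equation}
we find the partial derivatives
\begin{equation}
\beta_u=\frac{Kb}{\Re g}\in(-1,1),\qquad\beta_\delta=\frac{\Im g}{\Re g},\qquad\beta_\gamma=\frac{\sigma K+\Im h}{\Re g}.
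\label{partials}
\end{equation}
Finally, since $(1+b)/2=e^u/(2\cosh u)$,
\begin{equation}
\beta\ge|u|+\log(\kappa/2)-\log\cos(\delta-\psi).
\label{coercive}
\end{equation}

\begin{lem}
\label{lem:convex}
For each $\gamma$, the function $\Psi_\gamma$ is convex on its strip.
\end{lem}

\begin{proof}
Let $(u,\delta)$ move along a line with constant velocity $(\dot u,\dot\delta)$, and put $\nu=\dot\beta+\ii\dot\delta$. Differentiating \eqref{implicit} once and twice gives
\[
\Re(g\nu)=Kb\dot u,\qquad\Re(h\nu^2)+\ddot\beta\,\Re g=K\dot u^2.
\]
By continuity it suffices to prove $\ddot\beta\ge0$ at points with $b\ne0$. There the claim is equivalent to
\[
2Kb^2\Re(h\nu^2)\le2(\Re(g\nu))^2=|g|^2|\nu|^2+\Re(g^2\nu^2).
\]
This holds if $|2Kb^2h-g^2|\le|g|^2$, that is, if $Kb^2|h|^2\le\Re(\bar hg^2)$. By \eqref{hg},
\[
\Re(\bar hg^2)-Kb^2|h|^2=(1-b^2)\bigl(K|h|^2-\Re(he^{2\ii\psi})\bigr).
\]
Writing $h=e^{-\ii\psi}w$ and using $K=\Re h$, we have
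\[
K\Re(he^{2\ii\psi})=\Re(e^{-\ii\psi}w)\Re(e^{\ii\psi}w)=(\Re w)^2\cos^2\psi-(\Im w)^2\sin^2\psi\le K^2|h|^2,
\]
which completes the proof.
\end{proof}

If all links of a cycle had the same $\gamma$, Jensen's inequality would now compare the cycle with a uniform ring. Phase increments and Jensen's inequality are used for such a comparison in \cite{KOI}. Individual delays force us to let $\gamma$ change from link to link. The next lemma permits this by finding one tangent plane of $\Psi_0$ that stays below all the $\Psi_\gamma$.

\begin{lem}
\label{lem:cycle}
For $e=1,\dots,k$, let $\gamma_e\in[0,\Gamma]$ and let $(u_e,\delta_e)$ belong to the strip of $\Psi_{\gamma_e}$. Suppose that the arithmetic means $\bar u$ and $\bar\delta$ satisfy
\begin{equation}
\Re\bigl(e^{-\ii\psi_0}(\cos\bar\delta+\ii\tanh\bar u\,\sin\bar\delta)\bigr)<\kappa.
\label{mean}
\end{equation}
Then $\sum_{e=1}^k\Psi_{\gamma_e}(u_e,\delta_e)\ge0$.
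\end{lem}

\begin{proof}
It suffices to find an affine function $\ell$ on $\mathbb R^2$ such that $\ell(\bar u,\bar\delta)\ge0$ and, for every $\gamma\in[0,\Gamma]$, $\ell\le\Psi_\gamma$ on the strip of $\Psi_\gamma$.

The set $B=\{\Psi_0\le0\}$ is convex by Lemma~\ref{lem:convex} and closed in $\mathbb R^2$ by \eqref{coercive}. It is nonempty, since $\Psi_0(u,\psi_0)\to\log\kappa<0$ as $u\to\infty$. On $B$ we have $\alpha\ge Q$, hence $\alpha'<Q$, and so $\alpha+\alpha'\ge\kappa$ by \eqref{factor}. The left side of \eqref{mean} is the value of $\alpha+\alpha'$ at $(\bar u,\bar\delta)$ for $\gamma=0$. Therefore $(\bar u,\bar\delta)\notin B$. Let $p$ be the point of $B$ nearest to $(\bar u,\bar\delta)$, and let $\ell$ be the tangent plane of $\Psi_0$ at $p$. Then $\ell\le\Psi_0$. Moreover $\Psi_0(p)=0$, and $\nabla\Psi_0(p)\ne0$ by \eqref{partials}. Thus $(\bar u,\bar\delta)-p$ is a positive multiple of $\nabla\Psi_0(p)$, and $\ell(\bar u,\bar\delta)>0$. If $\Gamma=0$ we are done, so assume $\Gamma>0$; then $\psi\in[\pi/2,\pi)$ for all $\gamma$.

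We next bound the slope of $\ell$. At $p$ we have $\beta=u$, so that
\[
\kappa=\cos\delta\cos\psi_0+b\sin\delta\sin\psi_0,\qquad\Im g=\sin\delta\cos\psi_0-b\cos\delta\sin\psi_0.
\]
The squares of these two numbers add up to $\cos^2\psi_0+b^2\sin^2\psi_0$. Hence
\[
(\Im g)^2=b^2(1-\kappa^2)+(1-b^2)(\cos^2\psi_0-\kappa^2)\le\sigma^2\kappa^2b^2.
\]
By \eqref{partials}, this says that $|\beta_\delta|\le\sigma|\beta_u|$ at $p$.

We claim that $\beta_\gamma\ge0$ at every $(u,\delta,\gamma)$ where $\nabla\Psi_\gamma=\nabla\ell$. At such a point $\beta_u$ and $\beta_\delta$ have the same values as at $p$, so $|\Im g|\le\sigma K|b|$. Consider the real-linear functional $J(w)=\Im w+\sigma\Re w$. It satisfies
\begin{align*}
J(g^2)&=\sigma(\Re g+\sigma^{-1}\Im g)^2-(\sigma+\sigma^{-1})(\Im g)^2\ge-\sigma(1+\sigma^2)K^2b^2,\\
J(e^{-2\ii\psi})&=-\sin2\psi+\sigma\cos2\psi\ge-\sigma\ge-\sigma(1+\sigma^2)K^2,
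\end{align*}
where we used $\sin2\psi\le0$ and $(1+\sigma^2)\kappa^2=1$. By \eqref{hg}, $J(h^2)\ge-\sigma(1+\sigma^2)K^2$. With $h=K(1+\ii v)$, this inequality reads
\[
(v+\sigma)(2+\sigma^2-\sigma v)\ge0.
\]
It fails for $v<-\sigma$. So $\Im h\ge-\sigma K$, which proves the claim by \eqref{partials}.

Now fix $\varepsilon>0$ and consider $\Psi_\gamma(u,\delta)-\ell(u,\delta)+\varepsilon\gamma$ as a function of all three variables. The coefficient of $u$ in $u+\ell$ lies in $(-1,1)$, and $\delta$ ranges over a bounded set. By \eqref{coercive} the function therefore attains its minimum. At a minimum point $\nabla\Psi_\gamma=\nabla\ell$, so the derivative with respect to $\gamma$ is at least $\varepsilon$. This forces $\gamma=0$, where the function is nonnegative. Letting $\varepsilon\to0$ gives $\ell\le\Psi_\gamma$.
\end{proof}

\section{Diagonal perturbations of stochastic matrices}
\label{sec:diag}

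The cycles of a stochastic matrix $P$, and its set $\Sigma$, are defined from its off-diagonal entries as in Section~\ref{sec:rings}. In particular, $P=I-L/\Delta$ has the same set $\Sigma$ as the network.

\begin{prop}
\label{prop:diag}
Let $P$ be a stochastic matrix. Let $\psi_0\in(0,\pi)$ and $\kappa\in(0,1]$ satisfy $\Re(e^{-\ii\psi_0}\zeta)\le\kappa$ for all $\zeta\in\Sigma$, and define $\sigma$ and $\Gamma$ by \eqref{sigma}. Let $z_1,\dots,z_n\in\mathbb C$, and suppose that for each $i$ there is $\gamma_i\in[0,\Gamma]$ with
\begin{equation}
\Re\bigl(e^{-\ii(\psi_0-\gamma_i)}z_i\bigr)>\kappa e^{\sigma\gamma_i}.
\label{bent}
\end{equation}
Then $\diag(z_i)-P$ is invertible.
\end{prop}

\begin{proof}
If $\kappa=1$, then $|z_i|>1$ for all $i$ and the matrix is strictly diagonally dominant. Otherwise we may increase $\kappa$ slightly, keeping $\kappa<1$ and \eqref{bent}, so that $\Re(e^{-\ii\psi_0}\zeta)<\kappa$ on $\Sigma$. Since $\pm1\in\Sigma$, Section~\ref{sec:cycle} then applies. Put $\psi_i=\psi_0-\gamma_i$ and $K_i=\kappa e^{\sigma\gamma_i}$.

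It is enough to treat the diagonal blocks that correspond to the communicating classes of $P$. A block of size one is harmless, because no $z_i\in[0,1]$ satisfies \eqref{bent}. A larger block is diagonally similar to $\rho P'$, where $\rho\in(0,1]$ is its Perron root and $P'$ is stochastic and irreducible. Passing to $P'$ changes no bias, and $z_i/\rho$ still satisfies \eqref{bent}. We may therefore assume that $P$ is irreducible, with stationary distribution $\pi^*>0$.

Suppose that $(Pv)_i=z_iv_i$ for all $i$, with $v\ne0$. Write $v_i=r_ie^{\ii\theta_i}$ with $r_i\ge0$. By \eqref{bent},
\begin{equation}
K_ir_i\le\sum_jP_{ij}\cos(\theta_j-\theta_i-\psi_i)\,r_j,
\label{row}
\end{equation}
with strict inequality when $r_i>0$. Let $S_{ij}=\pi_i^*P_{ij}+\pi_j^*P_{ji}$, so that $\sum_jS_{ij}=2\pi_i^*$. For pairs with $S_{ij}>0$ set
\[
b_{ij}=\frac{\pi_i^*P_{ij}-\pi_j^*P_{ji}}{S_{ij}},\qquad\delta_{ij}=\theta_j-\theta_i+\frac{\psi_j-\psi_i}2,\qquad\gamma_{ij}=\frac{\gamma_i+\gamma_j}2.
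\]
Let $\alpha_{ij}$, $\alpha'_{ij}$, $Q_{ij}$ be given by \eqref{alpha} with these parameters. These formulas, the inequality $\alpha\alpha'<Q^2$, and \eqref{factor} remain valid for $b=\pm1$. The value of $K$ for the pair is $\sqrt{K_iK_j}$, and
\[
S_{ij}\alpha_{ij}=\pi_i^*P_{ij}\cos(\theta_j-\theta_i-\psi_i),\qquad\alpha'_{ij}=\alpha_{ji},\qquad Q_{ij}=Q_{ji}.
\]

Give each ordered pair with $\alpha_{ij}>0$ the cost $\log(Q_{ij}/\alpha_{ij})$. We claim that every simple closed path of such pairs has nonnegative total cost. For lengths one and two this follows from $\alpha\alpha'<Q^2$. A path of length $k\ge3$ is a cycle $C$ of $P$. Along it the $\delta_{ij}$ sum to zero. Since $\alpha_{ij}>0$, each $\delta_{ij}$ can be moved into the strip of $\Psi_{\gamma_{ij}}$ by adding a multiple of $2\pi$, after which their mean $\bar\delta$ is a multiple of $2\pi/k$. If all $b_{ij}<1$ along $C$, let $u_{ij}=\operatorname{artanh}b_{ij}$. These numbers sum to $\frac12\log(\Pi_C^+/\Pi_C^-)$, because the factors $\pi_i^*$ cancel. Thus $\tanh\bar u=\pm b_C$, the point $\cos\bar\delta+\ii\tanh\bar u\sin\bar\delta$ belongs to $\Sigma$, and Lemma~\ref{lem:cycle} proves the claim. If some $b_{ij}$ equal $1$, then $b_C=1$. In that case we replace them by numbers increasing to $1$. The strict inequality \eqref{mean} eventually holds, and the claim follows in the limit.

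Since no closed path has negative cost, shortest-path distances provide numbers $y_i>0$ such that $\alpha_{ij}y_i/y_j\le Q_{ij}$ whenever $\alpha_{ij}>0$. For $\alpha_{ij}\le0$ the same inequality is trivial. By \eqref{factor},
\[
\alpha_{ij}\frac{y_i}{y_j}+\alpha_{ji}\frac{y_j}{y_i}\le\sqrt{K_iK_j}.
\]
Multiply \eqref{row} by $\pi_i^*y_i^2r_i$, sum over $i$, and put $w_i=y_ir_i$. With sums restricted to $S_{ij}>0$, we obtain
\begin{align*}
\sum_i\pi_i^*K_iw_i^2&<\frac12\sum_{i,j}S_{ij}\Bigl(\alpha_{ij}\frac{y_i}{y_j}+\alpha_{ji}\frac{y_j}{y_i}\Bigr)w_iw_j\\
&\le\frac14\sum_{i,j}S_{ij}\bigl(K_iw_i^2+K_jw_j^2\bigr)=\sum_i\pi_i^*K_iw_i^2,
\end{align*}
a contradiction.
\end{proof}

For equal $z_i$ and $\gamma_i=0$, Proposition~\ref{prop:diag} amounts to saying that the spectrum of $P$ lies in the convex hull of $\Sigma$. We claim no novelty for that case; see \cite{KOI}. What matters below is that different agents may use different half-planes.

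\section{Distributed delays}
\label{sec:dist}

For a scalar equation with real coefficients, Bernard and Crauste \cite{BC} proved that stability for a discrete delay implies stability for every distribution with the same mean. We need more detailed information, namely the position of the reciprocal of the frequency response in the complex plane. The next lemma confines it to two half-planes.

\begin{lem}
\label{lem:dist}
Let $0<\xi\le\pi/2$, $\varphi=\arctan\xi$, $\psi_0=\xi+\varphi$, and $\Gamma=\max\{\psi_0-\pi/2,0\}$. Let $T\ge0$ be a random variable with $\mathbb ET<\xi$, and let $f=\mathbb Ee^{\ii T}$. Then $f\ne0$, and $Z=\ii/\bar f$ satisfies at least one of the following.
\begin{enumerate}
\item[(a)] $\Re(e^{-\ii\psi_0}Z)\ge\sin\varphi$.
\item[(b)] $\Gamma>0$ and $\Im Z>\frac12e^{\Gamma\cot\Gamma}\sin\varphi$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $f=re^{\ii\chi}$ with $0\le r\le1$. For $0\le\mu\le\pi$ and $y\le\mu$ we have
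\[
y-\sin y\le\frac\mu2(1-\cos y).
\]
This is clear for $y\le0$, and for $0<y\le\mu$ it follows from $\frac y2\cos\frac y2\le\sin\frac y2$. Taking $y=\mu-T$ and expectations gives
\begin{equation}
\xi>\frac\mu2+r\Bigl(\sin(\chi-\mu)+\frac\mu2\cos(\chi-\mu)\Bigr),\quad0\le\mu\le\pi.
\label{moment}
\end{equation}
The choice $\mu=2\xi$ yields $r\sin(\chi-2\xi+\varphi)<0$. In particular $f\ne0$, and (a) is equivalent to $\sin(\psi_0-\chi)\ge r\sin\varphi$. Put $\chi_1=\max\{\psi_0+\varphi-\pi,0\}$. We first show that either (a) holds, or
\begin{equation}
\Gamma>0\quad\text{and}\quad\Im Z\ge\cos\chi_1.
\label{second}
\end{equation}

\emph{Case 1: $\xi<\chi\le\pi$.} From $\sin(\chi-2\xi+\varphi)<0$ we get $y:=\chi-\xi<\xi-\varphi$. Both $\xi-\varphi$ and $1-\varphi/\xi$ increase with $\xi$, so evaluation at $\pi/2$ gives $y<0.57$ and $y/\xi<0.37$. Hence $y(\xi+y)<1.23<2(1-y/\xi)$. Using \eqref{moment} with $\mu=\chi$, and then this inequality, we find
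\[
r<1-\frac{2y}{\xi+y}\le1-\frac{y^2}2-\frac y\xi\le\cos y-\frac{\sin y}\xi=\frac{\sin(\psi_0-\chi)}{\sin\varphi}.
\]
So (a) holds.

\emph{Case 2: $0\le\chi\le\xi$.} Here $\psi_0-\chi\ge\varphi$. If also $\psi_0-\chi\le\pi-\varphi$, then (a) holds. Otherwise $0\le\chi<\chi_1<\pi/2$, which implies $\Gamma>0$ and $\Im Z=r^{-1}\cos\chi\ge\cos\chi_1$.

\emph{Case 3: $\Im f<0$.} On the open upper half-plane define $N(\rho e^{\ii\vartheta})=\rho\,G(\vartheta)$, where $G(\vartheta)=\vartheta/\sin\vartheta$, and let $N(0)=0$. The Hessian of $N$ has the eigenvalues $0$ and $(G+G'')/\rho>0$, so $N$ is convex. It is also positively homogeneous, and $N(\ii(1-e^{\ii T}))$ is the remainder of $T$ modulo $2\pi$. The point $w=\ii(1-f)$ has argument $\vartheta\in(\pi/2,\pi)$, and Jensen's inequality gives $N(w)\le\mathbb ET<\vartheta$. Thus $|w|^2<\Im w$, that is, $|f|^2<\Re f$. It follows that $\Im Z>1$ and $\Re Z>0$. If $\Gamma>0$, this gives \eqref{second}. If $\Gamma=0$, then $\varphi<\psi_0\le\pi/2$, and (a) holds.

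It remains to deduce (b) from \eqref{second}. The derivative of $\log\sin\varphi$ with respect to $\psi_0$ is $1/(\xi(2+\xi^2))$, which is decreasing. The tangent line at $\xi=1$ therefore gives
\[
\log\sin\varphi\le-\tfrac12\log2+\tfrac13(\Gamma-1+\pi/4).
\]
Since $\Gamma\cot\Gamma\le1-\Gamma^2/3$, we obtain
\[
\log\bigl(\tfrac12e^{\Gamma\cot\Gamma}\sin\varphi\bigr)<-0.11+\tfrac13\Gamma(1-\Gamma).
\]
On the other hand $\Gamma\le\varphi<1.01$, so $\chi_1\le(\Gamma-0.56)_+\le0.45$. On $[0,0.45]$ we have $-\log\cos x\le0.53x^2$. It thus suffices to check that
\[
\tfrac13\Gamma(1-\Gamma)+0.53\,(\Gamma-0.56)_+^2\le0.11,\quad0\le\Gamma\le1.01.
\]
The left side is at most $1/12$ on $[0,0.56]$. On $[0.56,1.01]$ it is convex, and its value at $1.01$ is below $0.105$.
\end{proof}

\section{The delay margin}
\label{sec:margin}

The characteristic function of \eqref{model} is
\[
X(s)=\det\bigl(sI+\diag(F_i(s))L\bigr),\qquad F_i(s)=\int_{-\tau}^0e^{s\theta}\,d\eta_i(\theta).
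\]
Since $|F_i(s)|\le1$ for $\Re s\ge0$, every root in the closed right half-plane satisfies $|s|\le\|L\|_\infty=2\Delta$.

\begin{prop}
\label{prop:axis}
If $\Delta\bar\tau_i<M$ for all $i$, then $X(\ii\omega)\ne0$ for all real $\omega\ne0$.
\end{prop}

\begin{proof}
Rescale time so that $\Delta=1$, and let $P=I-L$. We may assume $0<\omega\le2$. Choose $\tau_0$ with $\max_i\bar\tau_i<\tau_0<M$, and put $\xi=\omega\tau_0<\pi/2$. Let $\varphi$, $\psi_0$, $\Gamma$ be as in Lemma~\ref{lem:dist}, and set
\[
\kappa_0=\cos\psi_0+\omega\sin\varphi.
\]

We first check that $\Re(e^{-\ii\psi_0}\zeta)<\kappa_0$ on $\Sigma$. This is clear for $\zeta=1$. Otherwise write $\zeta=1+\ii\rho e^{\ii x}$ with $\rho>0$ and $0<x<\pi$. Then $\tau_0\rho<x$ by \eqref{M}, and
\[
\Re(e^{-\ii\psi_0}\zeta)=\cos\psi_0+\rho\sin(\psi_0-x).
\]
For $x\ge\psi_0$ the last term is nonpositive. On $(0,\psi_0)$ the function $x\sin(\psi_0-x)$ is log-concave and has a critical point at $x=\xi$, so there $\rho\sin(\psi_0-x)<\tau_0^{-1}\xi\sin\varphi=\omega\sin\varphi$. This proves the assertion. As $\Sigma$ is a finite subset of the unit disc containing $\pm1$, we can fix $\kappa\in(0,1]$ with
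\[
|\cos\psi_0|\le\max_{\zeta\in\Sigma}\Re(e^{-\ii\psi_0}\zeta)\le\kappa<\kappa_0.
\]

Apply Lemma~\ref{lem:dist} to $T=-\omega\theta$, with $\theta$ distributed according to $\eta_i$. Then $\bar f=F_i(\ii\omega)\ne0$, and
\[
X(\ii\omega)=\det\bigl(\diag(z_i)-P\bigr)\prod_iF_i(\ii\omega),\qquad z_i=1+\omega Z_i,\quad Z_i=\frac{\ii}{F_i(\ii\omega)}.
\]
If $Z_i$ satisfies (a), then $\Re(e^{-\ii\psi_0}z_i)\ge\kappa_0>\kappa$, which is \eqref{bent} with $\gamma_i=0$. If $Z_i$ satisfies (b), then $\cos\psi_0=-\sin\Gamma$, so
\[
\Im z_i>\tfrac12e^{\Gamma\cot\Gamma}(\kappa_0+\sin\Gamma)>\tfrac12e^{\Gamma\cot\Gamma}(\kappa+\sin\Gamma)\ge\kappa e^{\sigma\Gamma}.
\]
For the last step, regard $\kappa e^{\sigma\Gamma}/(\kappa+\sin\Gamma)$ as a function of $\kappa\in[\sin\Gamma,1]$, with $\sigma$ given by \eqref{sigma}. It equals $\frac12e^{\Gamma\cot\Gamma}$ at the left endpoint, and its logarithmic derivative is
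\[
\frac{\sin\Gamma}{\kappa(\kappa+\sin\Gamma)}-\frac{\Gamma}{\kappa^2\sqrt{1-\kappa^2}}<0.
\]
Thus \eqref{bent} holds with $\gamma_i=\Gamma$. Proposition~\ref{prop:diag} now shows that $X(\ii\omega)\ne0$.
\end{proof}

We can now state the main result. Under (H), $\pi^*$ denotes the stationary distribution of the dual process, so that $\pi^*L=0$.

\begin{thm}
\label{thm:main}
Assume (H), and let $M$ be given by \eqref{Sigma}--\eqref{M}.
\begin{enumerate}
\item If $\Delta\bar\tau_i<M$ for all $i$, then \eqref{model} reaches consensus, with the consensus value
\begin{equation}
c=\sum_{i\in V}\pi_i^*\Bigl(x_i(0)-\int_{-\tau}^0\int_\theta^0(Lx)_i(s)\,ds\,d\eta_i(\theta)\Bigr).
\label{value}
\end{equation}
\item There is a network of degree $\Delta$ satisfying (H) that fails to reach consensus for every common discrete delay $\tau\ge M/\Delta$. It is either the symmetric pair or the uniform ring with the length and bias of some cycle of the given network.
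\end{enumerate}
\end{thm}

\begin{proof}
For $0\le\rho\le1$, let $X_\rho$ be the characteristic function obtained by replacing $F_i(s)$ with $F_i(\rho s)$, which multiplies all delays by $\rho$. Then $X_\rho(0)=0$. As in \cite{Atay}, Jacobi's formula and $L\operatorname{adj}(L)=0$ give $X_\rho'(0)=\operatorname{tr}\operatorname{adj}(L)$, which is nonzero by (H). By Proposition~\ref{prop:axis}, the entire function $X_\rho(s)/s$ thus has no zeros on the imaginary axis. Its zeros in the right half-plane satisfy $|s|\le2\Delta$, so by the argument principle their number does not depend on $\rho$. For $\rho=0$ there are none, since the nonzero eigenvalues of $L$ have positive real parts.

Hence $0$ is a simple root of $X$ and all other roots have negative real parts. By the spectral theory of retarded equations \cite[Chapter~7]{HVL}, every solution converges to a constant solution $c\mathbf 1$. Differentiation shows that
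\[
\sum_i\pi_i^*\Bigl(x_i(t)-\int_{-\tau}^0\int_{t+\theta}^t(Lx)_i(s)\,ds\,d\eta_i(\theta)\Bigr)
\]
has derivative $-\pi^*Lx(t)=0$. Comparing its values at $t=0$ and as $t\to\infty$ gives \eqref{value}. The second statement follows from Lemma~\ref{lem:ring}, applied to a point of $\Sigma$ at which the minimum in \eqref{M} is attained.
\end{proof}

A particular network may tolerate larger delays than $M/\Delta$. However, for any class of networks defined by prescribing which pairs $(k_C,b_C)$ are allowed, Theorem~\ref{thm:main} gives the exact constant. It also shows that neither unequal delays nor distributed delays lower this constant.

We turn to the range of validity of \eqref{classical}. Let $\xi_*$ be the root of $\xi\sin\xi=3\pi/8$ in $(0,\pi/2)$, and define
\[
b_*=\sqrt3\cot\xi_*,\qquad R_*=\Bigl(\frac{1+b_*}{1-b_*}\Bigr)^3.
\]
Numerically, $\xi_*\approx1.2440$, $b_*\approx0.5872$, and $R_*\approx56.8$.

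\begin{thm}
\label{thm:ratio}
Assume (H), and suppose that $\Pi_C^+\le R_*\Pi_C^-$ for every cycle $C$. Then \eqref{model} reaches consensus whenever $\Delta\bar\tau_i<\pi/4$ for all $i$. This is false if $R_*$ is replaced by any larger number, even for three agents with a common discrete delay.
\end{thm}

\begin{proof}
Let $\zeta=\cos\vartheta+\ii b\sin\vartheta$ with $0<\vartheta<\pi$ and $0\le b\le1$. By \eqref{M}, $m(\zeta)$ is strictly decreasing in $b$. For a cycle of length three only $\vartheta=2\pi/3$ matters. Writing $b=\sqrt3\cot\xi$, we then have $|1-\zeta|=3/(2\sin\xi)$ and $m(\zeta)=\frac23\xi\sin\xi$. So $m(\zeta)\ge\pi/4$ if and only if $b\le b_*$. A uniform triangle with $\Pi^+_C/\Pi^-_C>R_*$ has $b>b_*$, and Lemma~\ref{lem:ring} proves the last statement.

Under the hypothesis, the reverse of each cycle is again a cycle, so $|\log(\Pi_C^+/\Pi_C^-)|\le\log R_*<4.1$. Thus triangles have bias at most $b_*$, and cycles of length $k$ have bias at most $2.05/k$. With $q=\cot(\vartheta/2)$ we have
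\[
|\arg(1-\zeta)|\le bq,\qquad|1-\zeta|=\frac{2\sqrt{1+b^2q^2}}{1+q^2}\le\frac{2+b^2q^2}{1+q^2}.
\]
Substituting these bounds in \eqref{M} shows that $m(\zeta)\ge\pi/4$ provided
\begin{equation}
b\le\frac\pi4\Bigl(1-\frac{b^2}2\Bigr)\sin\vartheta.
\label{suff}
\end{equation}
For $k=4$ we have $\vartheta=\pi/2$ and $b<0.52$, so \eqref{suff} holds. For $k\ge5$ we have $b\le0.41$ and $k\sin\vartheta\ge k\sin(\pi/k)\ge5\sin(\pi/5)$. The right side of \eqref{suff} then exceeds $2.1/k$, so \eqref{suff} holds again. Hence $M=\pi/4$, and Theorem~\ref{thm:main} applies.
\end{proof}

If asymmetry is bounded per link rather than per cycle, long rings become relevant and a different formula appears.

\begin{thm}
\label{thm:bias}
Assume (H), and suppose that all cycles have bias at most $b\in(0,1]$. This is the case, for instance, if $(1-b)a_{ij}\le(1+b)a_{ji}$ for all $i,j$. Then \eqref{model} reaches consensus whenever, for all $i$,
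\[
\Delta\bar\tau_i<M(b):=\inf_{0<\xi\le\pi/2}\frac{\xi}{2\sin\xi}\Bigl(\sin^2\xi+\frac{\cos^2\xi}{b^2}\Bigr).
\]
Under either hypothesis, no larger constant works for networks of all sizes. For $b^2\ge5/6$ one has $M(b)=1/(2b^2)$.
\end{thm}

\begin{proof}
The upper half of the ellipse $\zeta=\cos\vartheta+\ii b\sin\vartheta$ can be written as $\zeta=1+\ii\rho e^{\ii\xi}$, with $\rho=2\sin\xi/(\sin^2\xi+b^{-2}\cos^2\xi)$. Then $m(\zeta)=\xi/\rho$, so $M(b)$ is the infimum of $m$ over the ellipse. Since $m$ decreases with the bias at fixed $\vartheta$, we have $M\ge M(b)$, and Theorem~\ref{thm:main} applies. The uniform rings of bias $b$ satisfy both hypotheses, and their points $\zeta$ are dense in the ellipse, so Lemma~\ref{lem:ring} gives optimality.

Finally, with $x=\sin\xi$ we have $\xi\ge x+x^3/6+3x^5/40\ge x/(1-x^2/6)$. For $b^2\ge5/6$ it follows that $\xi(1-(1-b^2)x^2)\ge x$, that is, $\xi/\rho\ge1/(2b^2)$. This bound is approached as $\xi\to0$.
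\end{proof}

Similarly, $m(e^{\ii\vartheta})=\vartheta/(4\sin(\vartheta/2))$ increases on $(0,\pi]$. The exact constant for networks with arbitrary weights and no cycle longer than $k\ge2$ is therefore $\pi/(2k\sin(\pi/k))$, which decreases from $\pi/4$ to $1/2$.

The two conditions quoted from \cite{Vinnicombe,TianLiu} involve only the products $d_i\tau_i$, and one might expect the same of Theorems~\ref{thm:main} and~\ref{thm:bias}. The following example shows that in this form an arbitrarily small bias already rules out every constant above $1/2$.

\begin{prop}
\label{prop:local}
For every $b>0$ and $\mu>1/2$ there is a strongly connected network whose cycles have bias at most $b$, with discrete delays satisfying $d_i\tau_i\le\mu$ for all $i$, that does not reach consensus.
\end{prop}

\begin{proof}
Choose $k\ge3$ with $m(e^{2\pi\ii/k})<\mu$. Let $W$ be the cyclic shift matrix of order $k$, and let $z(s)=1+se^{\mu s}$. By Lemma~\ref{lem:ring}, $\det(z(s)I-W)$ has a root with $\Re s>0$.

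Define a stochastic matrix $P$ on a ring of $k+l$ sites, $l\ge2$. Sites $1,\dots,k+1$ step backward with probability $\varepsilon=l^{-2}$ and forward otherwise. The remaining sites step in either direction with probability $1/2$. The ratio of the two cycle products is at most $l^{2k+2}$, so the bias tends to zero as $l\to\infty$. By the gambler's ruin formula, the chain started at $k+1$ reaches $1$ before $k$ with probability $(1-\varepsilon)/(1-\varepsilon+\varepsilon l)$, which tends to one. Hence the transition matrix $\hat P$ of the chain observed only on $\{1,\dots,k\}$ tends to $W$. By Hurwitz's theorem we can fix $l$ such that the bias is at most $b$ and $\det(z(s)I-\hat P)$ has a root with $\Re s>0$.

Now put $a_{ij}=d_iP_{ij}$, where $(d_i,\tau_i)=(1,\mu)$ for $i\le k$ and $(d_i,\tau_i)=(d,0)$ for $i>k$. The bias does not depend on $d$. The characteristic roots are the zeros of $\det(\diag(1+se^{s\tau_i}/d_i)-P)$. As $d\to\infty$, this function converges locally uniformly to a nonzero constant multiple of $\det(z(s)I-\hat P)$, by the Schur complement formula. A second application of Hurwitz's theorem gives a root with positive real part for large $d$.
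\end{proof}

\section{Concluding remarks}

In \cite{Atay} the stationary distribution of the dual process determines the consensus value. Here it also enters the stability analysis, by supplying the weights $S_{ij}$ in Proposition~\ref{prop:diag}. It cancels around every cycle, so the resulting conditions can be checked from the $a_{ij}$ without computing it.

Our results concern constant weights and delays attached to agents. Delays attached to links do not lead to a diagonal perturbation of $P$ and are not covered. We also leave one question open. The networks of Proposition~\ref{prop:local} have small bias, but the construction does not keep their ratios $\Pi_C^+/\Pi_C^-$ bounded. We do not know whether the condition $d_i\bar\tau_i<\pi/4$ suffices under the hypothesis of Theorem~\ref{thm:ratio}. The uniform triangle shows that no factor larger than $R_*$ could be allowed there.

\end{document}
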